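# Limit Cuts on Rank-Modulated Degree Graphs with Empirical Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-modulated degree (RMD) graph of Qian and Saligrama gives each sample of order $k$ neighbors, according to a density rank estimated from its $2l$ nearest neighbors. Their limit cut theorem treats one fixed hyperplane, uses ideal ranks, and excludes flat regions of the density. We analyze the graph built from the empirical ranks, for $\log n\ll k\ll n$ and every $1\le l\ll n$. We find the limit of the cut along a fixed smooth surface. It differs from the ideal formula when $l$ is fixed or the density has a flat region. In dimension $d\ge2$ we then prove that the ratio cut and the normalized cut, minimized over all partitions, converge together with their minimizers. Without flat regions this holds for every $l$, including $l=1$. With flat regions and a strictly increasing modulation, the fixed-cut limit is the variational limit if and only if $l/k\to0$.

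## 1 Introduction

The ratio cut (RCut) and the normalized cut (NCut) favor even splits, so they can miss a small cluster lying close to a large one. Qian and Saligrama [13] counter this by giving a sample of density rank $R$ the degree $k\,h(R)$, where $h(a)=\lambda+2(1-\lambda)a$. Their main theorem, restated in [1], says that for a density $f$ the rescaled cut along a fixed hyperplane $S$ tends to

$$C_d\int_S f^{1-1/d}\,h(p)^{1+1/d},\qquad p(x)=\int_{\{f\le f(x)\}}f. \tag{1}$$

Its proof uses the ideal degrees $k\,h(p(x))$. The convergence of ranks to $p$ is shown separately, at one point, on split samples, with $l$ growing polynomially and with no flat regions.

Fixed-cut limits for $k$-NN graphs are due to Maier, von Luxburg and Hein [10]. Optimal cuts were later treated by $\Gamma$-convergence, for $\epsilon$-graphs in [8, 9, 11] and with rates in [7]. The closest result is that of García Trillos [6], who handles $k$-NN graphs by comparison with a deterministic variable bandwidth. Cheng and Wu [5] study Laplacians whose bandwidth is estimated uniformly consistently. In all of these works the connection radius is asymptotically a deterministic function of position. This fails for RMD graphs when $l$ is fixed or $f$ is locally constant. Nearby degrees then differ by random factors of order one, and these factors depend on the points being partitioned.

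We determine the effect of this noise on both fixed and optimal cuts. Noise on a scale shorter than the edges averages out, even for the best partition. Noise on the scale of the edges or longer can be exploited by the best partition. Sections 2 and 3 give the setting and the limit objects. Section 4 states the theorems, and Section 5 applies them to unbalanced data. Proofs are in the appendix.

## 2 Problem Definition

Let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with Lipschitz boundary. Let $f$ be a density that is continuous and positive on $\bar\Omega$, and put $\mu=f\,dx$. The samples $V=\{x_1,\dots,x_n\}$ are i.i.d. from $\mu$. We write $\eta_d$ for the volume of the unit ball and set
$$C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}}.$$

Throughout, $k/\log n\to\infty$, $k/n\to0$ and $l/n\to0$. The parameter $l$ is either fixed or tends to infinity; every sequence has a subsequence of one of these kinds. Put $r=(k/n)^{1/d}$.

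Edges are directed, as in the computation of [13]. For $U\subset V$, let $Cut(U)$ count the edges between $U$ and $U^c$ in both directions, and let $vol(U)$ be the sum of the out-degrees in $U$. Define
$$E_n(U)=\frac{Cut(U)}{nkr},\qquad RCut(U)=\frac{Cut(U)}{|U|}+\frac{Cut(U)}{|U^c|},\qquad NCut(U)=\frac{Cut(U)}{vol(U)}+\frac{Cut(U)}{vol(U^c)}.$$

We write $U_n\to A$ if $n^{-1}\sum_{x\in U_n}\delta_x$ converges weakly to $\mu|_A$. A *smooth set* is an open subset of $\mathbb R^d$ lying on one side of a smooth boundary, such as a half-space. "W.h.p." means with probability tending to one.

Call $c$ a *flat level* if $\mu(f=c)>0$. Only when $l\to\infty$ and flat levels exist do we need a further assumption.

**Regularity condition.** We have $d\ge2$, and there are finitely many flat levels. For each of them, the boundary of $\{f=c\}$ in $\Omega$ is a compact smooth hypersurface, possibly empty, and $\{f=c\}$ lies on exactly one side of it.

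Uniform densities qualify, as do clusters supported in separated balls over a uniform background. In this case let $\Omega_0$ be the union of the interiors of the flat level sets, and $N$ the union of their boundaries in $\Omega$. **If $l$ is fixed or there is no flat level, put $\Omega_0=N=\emptyset$.**

## 3 RMD Graphs and Their Limit Objects

**(1) Ranks.** Let $D_{(j)}(x)$ be the distance from $x$ to its $j$-th nearest neighbor. Following [13], set
$$G(x)=\frac1l\sum_{j=l+1}^{2l}D_{(j)}(x),\qquad R(x_i)=\frac1n\#\{j:G(x_i)\le G(x_j)\}.$$
There is no sample splitting or resampling.

**(2) Graph.** A *profile* is any continuous nondecreasing $h:[0,1]\to(0,\infty)$. The sample $x_i$ points to its $\lceil k\,h(R(x_i))\rceil$ nearest neighbors.

**(3) Limit rank.** Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process, and put
$$Z_l=\Big(\sum_{j=l+1}^{2l}\Gamma_j^{1/d}\Big/\sum_{j=l+1}^{2l}j^{1/d}\Big)^d,\qquad p_-(t)=\mu(f<t),\qquad p_+(t)=\mu(f\le t).$$
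For $x\in\Omega$ define a random variable $R_x$ as follows.

- If $l$ is fixed, $R_x=F(f(x)/Z_l)$, where $F(\tau)=\int\mathbb P(f(y)/Z_l\le\tau)\,d\mu(y)$.
- If $l\to\infty$ and $f\ge f(x)$ near $x$, then $R_x$ is uniform on $[p_-(f(x)),p_+(f(x))]$.
- If $l\to\infty$ and $x$ is any other point, $R_x=p_-(f(x))$.

So for $l\to\infty$, $R_x$ equals $p(x)$ away from flat levels and is uniform on an interval when $x\in\Omega_0$.

**(4) Limit cut and volume.** Put
$$w(x)=C_d\,f(x)^{1-1/d}\;\mathbb E\big[h(R_x)^{1+1/d}\big],$$
$$\mathcal P(A)=\int_{\partial^*A\cap\Omega}w\,d\mathcal H^{d-1},\qquad m(A)=\int_A\mathbb E[h(R_x)]\,d\mu(x).$$
Here $\partial^*A$ is the reduced boundary, and $\mathcal P(A)=\infty$ if $A$ has infinite perimeter in $\Omega$. The weight $w$ is bounded above and away from zero, and it is continuous off $N$.

## 4 Analysis

We begin with the ranks. Their convergence to $p$, for growing $l$ and without flat regions, goes back to [16, 13].

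**Theorem 1 (ranks).** *Let $y_n\to y$ and $y_n'\to y'$, with $y,y'\in\Omega\setminus N$ and $|y_n-y'_n|(n/l)^{1/d}\to\infty$. Given $x_1=y_n$ and $x_2=y_n'$, the pair $(R(x_1),R(x_2))$ converges in law to independent copies of $R_y$ and $R_{y'}$. The separation condition is unnecessary if $l\to\infty$ and there is no flat level.*

**Theorem 2 (fixed cuts).** *Let $A$ be a smooth set whose boundary $S$ satisfies $\mathcal H^{d-1}(S\cap(N\cup\partial\Omega))=0$. Then $E_n(V\cap A)\to\mathcal P(A)$ in probability. If $0<\mu(A)<1$, then in probability*
$$\frac{RCut(V\cap A)}{kr}\to\mathcal R(A):=\frac{\mathcal P(A)}{\mu(A)}+\frac{\mathcal P(A)}{\mu(A^c)},$$
$$\frac{NCut(V\cap A)}{r}\to\mathcal N(A):=\frac{\mathcal P(A)}{m(A)}+\frac{\mathcal P(A)}{m(A^c)}.$$

**Remark:**

(1) Without flat levels, (1) therefore holds for the empirical ranks whenever $l\to\infty$, however slowly. For $d=1$, the condition $k\gg\sqrt n$ of [13] is relaxed to $k\gg\log n$.

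(2) For strictly increasing $h$, growth of $l$ is also necessary for (1). If $l$ is fixed, $\mathbb E[h(R_x)^{1+1/d}]$ is bounded away from $h(1)^{1+1/d}$, whereas $p$ approaches $1$ near a maximum of $f$. The two weights thus differ on an open set. By injectivity of the Radon transform, their integrals differ on a set of hyperplanes of positive measure.

(3) The NCut limit in [13, 1] is stated with $\mu$ in place of $m$. This needs correcting even for ideal ranks, since modulating the degrees changes the volumes.

A limit for each fixed surface does not control a minimum over exponentially many partitions. Our main result does.

**Theorem 3 (optimal cuts).** *Let $d\ge2$, and suppose that $\Omega_0=\emptyset$ or $l/k\to0$.*

*(a) $E_n$ $\Gamma$-converges to $\mathcal P$ in probability. Precisely, every subsequence has a further subsequence along which, almost surely:*

- *every sequence $U_n$ with bounded $E_n(U_n)$ has a convergent subsequence;*
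- *$U_n\to A$ implies $\liminf E_n(U_n)\ge\mathcal P(A)$;*
- *every measurable $A$ is the limit of some $U_n$ with $E_n(U_n)\to\mathcal P(A)$.*

*(b) With minima taken over all nontrivial partitions, in probability*
$$\frac{\min RCut}{kr}\to\min\mathcal R,\qquad\frac{\min NCut}{r}\to\min\mathcal N.$$
*For any discrete minimizers $U_n$, the weak distance from $n^{-1}\sum_{x\in U_n}\delta_x$ to the set $\{\mu|_A: A\text{ minimizes the limit}\}$ tends to zero in probability.*

The hypothesis on $l$ cannot be weakened.

**Theorem 4 (sharpness).** *Suppose $\liminf l/k>0$, and let $c$ be a flat level with $h(p_-(c))<h(p_+(c))$. Let $O$ be the interior of $\{f=c\}$. There is $\kappa>0$ such that, for every smooth set $A$, there are sets $U_n$ with $|U_n\triangle(V\cap A)|=o(n)$ and*
$$E_n(U_n)\le E_n(V\cap A)-\kappa\,\mathcal H^{d-1}(\partial A\cap O)\quad\text{w.h.p.}$$
*In particular, the lower bound in Theorem 3(a) fails. If some minimizer of $\mathcal R$ has positive perimeter in $O$, then $\min RCut/(kr)\le\min\mathcal R-\kappa'$ w.h.p. for some $\kappa'>0$. The same holds for NCut.*

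**Remark:**

(1) For strictly increasing $h$, the fixed-cut limit is the $\Gamma$-limit *if and only if* $\Omega_0=\emptyset$ or $l/k\to0$.

(2) For a uniform density, $w=C_df^{1-1/d}\int_0^1h^{1+1/d}$ for every $l$. Fixed cuts do not detect the transition at $l\asymp k$, but the optimal values do.

## 5 Applications to Unbalanced Data

A fixed $l$ limits how strongly any profile can favor valleys.

**Proposition 5.** *Fix $l$ and write $w=C_df^{1-1/d}M(f)$, where $M(t)=\mathbb E[h(F(t/Z_l))^{1+1/d}]$. For $0<t<t'$,*
$$1\le M(t')/M(t)\le(t'/t)^{2l}.$$
*The upper bound is the supremum of this ratio over all profiles.*

Consider a valley cut that separates mass $\alpha$ and lies in $\{f\ge\theta\max f\}$. Let $q$ be the ratio of its limit cut value to that of a balanced cut, and let $q_0$ be the same ratio on the $k$-NN graph. Then $q\ge\theta^{2l}q_0$. As observed in [13], RCut prefers the balanced cut when $q>4\alpha(1-\alpha)$. So no profile can make the valley optimal unless
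$$2l\log\frac1\theta\ \ge\ \log\frac{q_0}{4\alpha(1-\alpha)}.$$

With growing $l$ and a suitable profile, NCut separates two clusters however unequal their masses and however shallow the valley.

**Corollary 6.** *Let $d\ge2$ and $l\to\infty$, with no flat level. Suppose $\{x\in\Omega:f(x)>t\}$ has exactly two components $O_1,O_2$, with disjoint closures. Take $h(a)=\epsilon+(a-p_+(t))_+$. For every $\delta>0$ and every sufficiently small fixed $\epsilon>0$, w.h.p. every NCut minimizer separates $V\cap O_1$ from $V\cap O_2$, up to at most $\delta n$ samples.*

## 6 Conclusions

The limit cut of the RMD graph is governed by the law of the empirical rank, which reduces to $p(x)$ only for growing $l$ and away from flat levels. The same limit governs optimal partitions, except on flat regions when $l$ is not $o(k)$. In that regime we prove a strict gap but do not identify the limit. Our results concern exact cut minimizers rather than their spectral relaxations. They hold in probability and give no rates.

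## Appendix: Proofs of Theorems

Constants $C$ do not depend on $n$. Lemmas 7–10 are stated and proved at the end. Put $\ell=(l/n)^{1/d}$ and
$$T_i=\frac{\big(l^{-1}\sum_{j=l+1}^{2l}j^{1/d}\big)^d}{n\eta_d\,G(x_i)^d}.$$
Then $R(x_i)=F_n(T_i)$, where $F_n$ is the empirical distribution function of the $T_j$. Deleting other points can only decrease $T_i$. In a Poisson process of intensity $nc$, the statistic $T$ has the law of $c/Z_l$, which has a density.

**Poisson comparison.** We compare the sample in a set $B$ with a Poisson process of intensity $nf$ on $B$. Given the number of points, the two laws agree. This gives two facts.

- **(P1)** Their total variation distance is at most $\mu(B)$, since $d_{TV}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$ [3].
- **(P2)** If $\mu(B)\le1/2$, the first law has bounded density with respect to the second. Indeed, on configurations of $j$ points the density is $\mathbb P(\mathrm{Poi}(n-n\mu(B))=n-j)/\mathbb P(\mathrm{Poi}(n)=n)$, which is at most $C$ by Stirling's formula.

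**Equidistribution.** Partition $\Omega$ into the Voronoi cells of a maximal $\gamma r$-separated subset. Each cell has diameter at most $2\gamma r$ and, since $\Omega$ is Lipschitz, volume at least $(\gamma r)^d/C$. As $k\gg\log n$, Chernoff's bound and Borel–Cantelli show that almost surely, for every rational $\gamma>0$, all cells contain $(1+o(1))n\mu(\text{cell})$ samples. Since $\gamma$ is arbitrary, the following hold for large $n$.

- **(U1)** For a constant $b$, all edges have length at most $br$, and any two samples within $r/b$ point to each other.
- **(U2)** Uniformly on compact subsets of $\Omega$, a cube $Q$ of side $\gamma r$ contains $(1+o(1))n\mu(Q)$ samples. Also, the out-neighbors of $x_i$ are the other samples in a ball about $x_i$ of radius $(\phi(x_i,R(x_i))+o(1))r$, where $\phi(x,a)=(h(a)/(\eta_df(x)))^{1/d}$.

A smooth surface $S$ is asymptotically flat at scale $r$. So by (U2), a sample $x_i$ at signed distance $tr$ from $S$ has $k\,[g(x_i,t,R(x_i))+o(1)]$ out-neighbors on the other side, where
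$$g(x,t,a)=f(x)\,\big|\{z:|z|\le\phi(x,a),\ z_1>|t|\}\big|.$$
By Fubini,
$$f(x)\int_{\mathbb R} g(x,t,a)\,dt=f(x)^2\int_{|z|\le\phi(x,a)}|z_1|\,dz=C_df(x)^{1-1/d}h(a)^{1+1/d}. \tag{2}$$

### Proof of Theorem 1

We use local Poisson approximation and second moments, as in [12]. For large $L$, the $2l$ nearest neighbors of $y_n$ lie within $L\ell$ with probability close to one, uniformly in large $n$. The same holds for $y_n'$. The two balls are eventually disjoint and have mass $o(1)$. By (P1), $T_1$ and $T_2$ are asymptotically independent and may be computed from a Poisson process of intensity $nf$.

*Fixed $l$.* By continuity of $f$, $T_1$ converges in law to $f(y)/Z_l$. Integrating over both positions gives the unconditional limits
$$\mathbb P(T_1\le\tau)\to F(\tau),\qquad \mathbb P(T_1\le\tau,\,T_2\le\tau)\to F(\tau)^2.$$
Hence $F_n(\tau)\to F(\tau)$ in probability, uniformly in $\tau$ because $F$ is continuous. Prescribing two of the samples does not affect this computation for the others. The claim follows from $R(x_i)=F_n(T_i)$.

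*Growing $l$.* For each $t$, the number of samples in $B(y_n,t\ell)$, divided by $l$, tends to $\eta_df(y)t^d$ in probability. By monotonicity in $t$, it follows that $T_1\to f(y)$, with no separation needed. Thus $F_n(\tau)\to p_+(\tau)$ at every level $\tau$ that is not flat. This proves the claim when $f(y)$ is not flat.

For a flat level $c$, let $H_n$ be the distribution function of $c/Z_l$, and let $\tau_n(\theta)$ be its $\theta$-quantile, $0<\theta<1$. Then $\tau_n(\theta)\to c$. Given $x_1=y_n\to y\notin N$, the probability that $T_1\le\tau_n(\theta)$ tends to $1$, $\theta$ or $0$ according as $f(y)<c$, $f(y)=c$ or $f(y)>c$. The middle case uses that $f\equiv c$ near $y$. Since $\mu(N)=0$, the same two moments give
$$F_n(\tau_n(\theta))\to p_-(c)+\theta\,\mu(f=c)\quad\text{in probability}. \tag{3}$$
If $f(y)=c$, then $H_n(T_1)$ is asymptotically uniform. By (3) and monotonicity,
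$$R(x_1)-p_-(c)-H_n(T_1)\,\mu(f=c)\to0$$
in probability. Asymptotic independence gives the joint statement. ∎

### Proof of Theorem 2

Take a continuous $\chi$ with $0\le\chi\le1$ and compact support in $\Omega\setminus N$. Split $E_n(V\cap A)$ by weighting each edge with $\chi$ or $1-\chi$ at its tail.

Only tails within $br$ of $S$ contribute, each at most $Ck$ edges. Since $nr\to\infty$, Chebyshev's inequality bounds the $(1-\chi)$-part by
$$C\int_{S\cap\bar\Omega}(1-\chi)\,d\mathcal H^{d-1}+o_{\mathbb P}(1).$$

Let $t_ir$ be the signed distance from $x_i$ to $S$. The $\chi$-part equals $Y_n+o_{\mathbb P}(1)$, where
$$Y_n=\frac1{nr}\sum_i\chi(x_i)\,g(x_i,t_i,R(x_i)).$$
Use normal coordinates $x=s+rt\nu(s)$, $s\in S$, whose Jacobian is $r(1+o(1))$. Theorem 1, dominated convergence and (2) give $\mathbb EY_n\to\int_S\chi w$.

In $\mathbb EY_n^2$ the diagonal terms contribute $O(1/(nr))$. Theorem 1 applies to almost every pair $(s,t),(s',t')$. For $d\ge2$ this is because $s\ne s'$. For $d=1$ and fixed $l$ it is because $t\ne t'$ and $r/\ell\to\infty$. In the remaining case no separation is needed. Hence $\mathbb EY_n^2\to(\int_S\chi w)^2$.

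Letting $\chi\uparrow1_{\Omega\setminus N}$, we obtain for **every** smooth set $A$
$$|E_n(V\cap A)-\mathcal P(A)|\le C\,\mathcal H^{d-1}\big(\partial A\cap(N\cup\partial\Omega)\big)+o_{\mathbb P}(1). \tag{4}$$

For any fixed Borel set $A$, Theorem 1 likewise gives the first two moments of $n^{-1}\sum_{x_i\in A}h(R(x_i))$. Therefore
$$vol(V\cap A)/(nk)\to m(A)\quad\text{in probability}. \tag{5}$$
Together with $|V\cap A|/n\to\mu(A)$, this proves the theorem. ∎

### Proof of Theorem 3

Passing to a subsequence, we may assume that either $l/k\to0$, or $\liminf l/k>0$ and there is no flat level. We will use countably many events that hold w.h.p., none of which depends on the partitions. Along a further subsequence, almost surely each of them holds eventually. Compactness is given by Lemma 7.

If $U_n\to A$ and $A'$ is a finite union of rational boxes, then
$$|U_n\triangle(V\cap A')|/n\to\mu(A\triangle A'), \tag{6}$$
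and the right side can be made arbitrarily small.

*Step 1: localization.* Fix $x_0\in\Omega$ and $0<t<w(x_0)$. For $\gamma>0$ and $z\in\mathbb Z^d\setminus\{0\}$ define
$$I_z=\{a\in[0,1]:\phi(x_0,a)>\gamma(|z|+d+1)\},\qquad K(z)=(1-\gamma)\,\mathbb P(R_{x_0}\in I_z).$$
Each $I_z$ is empty, all of $[0,1]$, or of the form $(a_z,1]$. The kernel $K$ is even and finitely supported.

By Riemann sums and (2), $f(x_0)^2\gamma^{d+1}\sum_zK(z)|z\cdot\nu|\to w(x_0)$ as $\gamma\to0$, uniformly over unit vectors $\nu$. Choose $\gamma$ small, and then a small ball $B\Subset\Omega$ centered at $x_0$ with $\mu(B)\le1/2$. With $c=\inf_Bf$, we can arrange the following:

- $I_z=[0,1]$ when $|z|=1$;
- $|\phi(x,a)-\phi(x_0,a)|\le\gamma/2$ for all $x\in B$ and all $a$;
- Lemma 8 applies on $B$ with $(a,\theta)=(a_z,K(z))$ whenever $I_z=(a_z,1]$ and $K(z)>0$, giving thresholds $\tau_{n,z}$;
- for all unit vectors $\nu$,
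$$(1-\gamma)c^2\gamma^{d+1}\sum_zK(z)|z\cdot\nu|\ge t. \tag{7}$$

Retain each sample $x\in B$ independently with probability $c/f(x)$, and call the resulting set $\Pi$. By (P2), to show that an event concerning $\Pi$ holds w.h.p., we may assume that $\Pi$ is Poisson with intensity $nc$ on $B$.

*Step 2: good cells.* As in [11], use cubic cells of side $\gamma r$, indexed by $v\in\mathbb Z^d$. We consider those inside $\frac34B$. W.h.p. each holds at least $(1-\gamma)\bar n$ points of $\Pi$, where $\bar n=c\gamma^dk$. By (U2), a sample in cell $v$ with rank in $I_z$ points to every sample in the cells $v\pm z$.

For each $z$ that has a threshold, say that $y\in\Pi$ *passes test $z$* if it has $2l$ other points of $\Pi$ within $L\ell$ and its statistic $T$, computed from $\Pi$, is at least $\tau_{n,z}$. W.h.p. $F_n(\tau_{n,z})>a_z$. Since thinning only decreases $T$, every passing point then has its true rank in $I_z$.

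Call a cell *bad* if, for some such $z$, fewer than $K(z)\bar n$ of its points pass. By Lemma 8, for a large fixed $L$ the passing probability exceeds $K(z)$ by a positive constant.

Suppose $l/k\to0$. Tests at points more than $2L\ell$ apart are independent. By the Mecke formula, the number of passing points in a cell has variance $O(\bar nl)=o(\bar n^2)$. So a cell is bad with probability $o(1)$. Since $L\ell<\gamma r$ eventually, badness depends only on the cell and the cells adjacent to it.

Suppose instead that $\liminf l/k>0$ and there is no flat level. Then the thresholds are constants below $c$, and $l\gg\log n$. By Chernoff's bound and a union bound, w.h.p. all points pass and no cell is bad.

*Step 3: eliminating the labels of the tails.* Given $U\subset V$, let $u_v$ be the fraction of the points of $\Pi$ in cell $v$ that belong to $U$. A point $y$ in cell $v$ with rank in $I_z$ sends at least
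$$(1-\gamma)\bar n\big(|1_U(y)-u_{v+z}|+|1_U(y)-u_{v-z}|\big)\ \ge\ (1-\gamma)\bar n\,|u_{v+z}-u_{v-z}|$$
cut edges to the cells $v\pm z$. The right side does not involve the label of $y$. So the bound holds however $U$ is correlated with the degrees.

It follows that the number of cut edges with tail in cell $v$ is at least
$$\frac{1-\gamma}2\,\bar n^2\sum_zK(z)\,|u_{v+z}-u_{v-z}|\;1\{|z|=1\text{ or }v\text{ is not bad}\}. \tag{8}$$

The pairs $\{v-z,v+z\}$ form $2^d$ disjoint graphs, one on each coset of $2\mathbb Z^d$. Each is a graph as in Lemma 9, with spacing $\varepsilon=2\gamma r$. Declare an edge bad if $|z|>1$ and its midpoint cell is bad. By Step 2, the conclusion of Lemma 9(i) holds.

*Step 4: lower bound.* Let $U_n\to A$. We may assume that $E_n(U_n)$ has a finite limit, so $A$ has finite perimeter by Lemma 7. Put mass $1/(nkr)$ at the tail of each cut edge. Along a subsequence these measures converge to a measure $\omega$ on $\bar\Omega$, of total mass $\lim E_n(U_n)$.

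By (6) and the lower bound on cell counts, the piecewise constant extension of $u$ from each coset converges to $1_A$ in $L^1(\frac12B)$. Apply Lemma 9(ii) to (8), and note that
$$\frac{\bar n^2}{nkr}\cdot2^d\cdot\frac{(2\gamma r)^{1-d}}2=c^2\gamma^{d+1}.$$
With (7), this gives $\omega(\bar Q)\ge t\,|D1_A|(Q)$ for every open axis-parallel cube $Q\subset\frac12B$.

Choose a shifted dyadic grid whose faces are null for both measures. Tiling open sets by its cubes shows that $\omega\ge t|D1_A|$ on $\frac12B$. For each rational $t$, countably many such half-balls, fixed in advance, cover $\{w>t\}$. Hence $\omega\ge w|D1_A|$, and so $\lim E_n(U_n)\ge\mathcal P(A)$.

*Step 5: recovery.* By Lemma 10 and separability of $L^1(\Omega)\times\mathbb R^2$, one countable family of smooth sets supplies the approximations of that lemma for every $A$ of finite perimeter. Apply (4) to this family and diagonalize. This gives $U_n\to A$ with $\limsup E_n(U_n)\le\mathcal P(A)$. If $\mathcal P(A)=\infty$, any approximating sequence will do. With Step 4, this proves (a).

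*Step 6: minimizers.* Degrees lie between $k/C$ and $Ck$. So (5) and (6) show that $U_n\to A$ implies $vol(U_n)/(nk)\to m(A)$. By Step 5, the upper limit of each rescaled discrete minimum is at most the corresponding continuum infimum.

Discrete minimizers therefore satisfy $E_n(U_n)\le C\min(|U_n|,|U_n^c|)/n$. By Lemma 7, every subsequence of them has a limit point $A$ with $0<\mu(A)<1$. By Step 4, $A$ is a continuum minimizer and the minimum values converge. The initial subsequence was arbitrary, so (b) follows. ∎

### Proof of Theorem 4

We reroute the cut wherever the ranks happen to be high on $S=\partial A$ and low on a nearby parallel patch.

Choose $p_-(c)<a_-<a_+<p_+(c)$ with $h(a_-)<h(a_+)$, and put $w_\pm=C_dc^{1-1/d}h(a_\pm)^{1+1/d}$. By (3) there is $\theta>0$ such that, w.h.p., for all $i$,
$$T_i\ge\tau_n(1-\theta)\Rightarrow R(x_i)\ge a_+,\qquad T_i\le\tau_n(\theta)\Rightarrow R(x_i)\le a_-.$$
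Since $\liminf l/k>0$, we can fix $L$ with $\eta_dcL^d\ge3$ such that $\sigma:=L\ell\ge2br$ for large $n$.

At a point of $S\cap O$ take orthonormal coordinates $(y',y_d)$, with $y_d$ along the outer normal of $A$. For a large constant $H$ define a box and a bump:
$$B=\{|y'|_\infty<(H+3)\sigma,\ -3\sigma<y_d<9\sigma\},\qquad W=\{|y'|_\infty<H\sigma,\ -\sigma<y_d<6\sigma\}.$$
Within $B$, the surface $S$ is at distance $o(\sigma)$ from $\{y_d=0\}$.

Consider the samples in $B$ with $|y'|_\infty<(H+1)\sigma$ that lie within $br$ of $S$ or of the lid plane $\{y_d=6\sigma\}$. Call such a sample *regular* if it has $2l$ neighbors within $\sigma$, and satisfies $T\ge\tau_n(1-\theta)$ if it is near $S$, or $T\le\tau_n(\theta)$ if it is near the lid. Call $B$ *favorable* if at most $nr\sigma^{d-1}$ of these samples are not regular. This event depends only on $V\cap B$.

*Gain in a favorable box.* Replace $A$ by $A\cup W$, and count edges in units of $nkr\sigma^{d-1}$. The constants $C$ below do not depend on $H$ or $A$.

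Edges across $S$ with tail in $B\cap\{|y'|_\infty<(H-1)\sigma\}$ cease to be cut. By (U2) and (2), their number is at least
$$w_+(2H-2)^{d-1}-C-o(1).$$
A newly cut edge has both ends outside $A$, so it crosses the lid or a side wall of $W$. The lid contributes at most $w_-(2H+2)^{d-1}+C+o(1)$. The walls contribute at most $CH^{d-2}$.

Since $w_+>w_-$, a large fixed $H$ gives a net gain of at least one unit. All affected edges lie in $B$, so the gains from disjoint boxes add.

*Favorable boxes have positive probability.* The variable $Z_l$ lies between the minimum and the maximum of $\Gamma_j/j$ over $l<j\le2l$. By Kolmogorov's maximal inequality, $\sqrt l(Z_l-1)$ is tight. In particular, both thresholds equal $c+O(l^{-1/2})$.

Let $\mathbb P_0$ be the Poisson law of intensity $nc$ on $B$. Let $\mathbb P_1$ be the Poisson law of intensity $nc(1+\Lambda/\sqrt l)$ on $\{y_d<3\sigma\}$ and $nc(1-\Lambda/\sqrt l)$ on the rest of $B$. The $\sigma$-ball about each tested sample lies in one of these halves. So under $\mathbb P_1$ its statistic has the law of $c(1\pm\Lambda/\sqrt l)/Z_l$, up to an event of probability $o(1)$.

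For a large constant $\Lambda$, the probability that a tested sample is not regular is thus as small as we wish. The Mecke formula and Markov's inequality give $\mathbb P_1(B\text{ favorable})\ge1/2$. On the other hand,
$$\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]=\exp(\Lambda^2nc|B|/l)$$
is a constant. By Cauchy–Schwarz, $\mathbb P_0(B\text{ favorable})\ge\pi_0$ for some $\pi_0>0$ independent of $A$.

*Summation.* We may assume $\mathcal H^{d-1}(S\cap O)>0$. For large $n$ we can place at least $c_H\sigma^{1-d}\mathcal H^{d-1}(S\cap O)$ disjoint boxes in a compact subset of $O$, where $c_H>0$ depends only on $H$ and $d$. This number tends to infinity.

By (P1), each box is favorable with probability at least $\pi_0-o(1)$, and the pairwise covariances are uniformly $o(1)$. So w.h.p. a fraction at least $\pi_0/2$ of the boxes is favorable. Adding their bumps changes only the $o(n)$ samples within $C\sigma$ of $S$. This proves the inequality with $\kappa=c_H\pi_0/2$.

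For the last assertion, approximate the minimizer $A^*$ by the sets $A_j$ of Lemma 10. By lower semicontinuity, $\liminf_j\mathcal H^{d-1}(\partial A_j\cap O)\ge|D1_{A^*}|(O)>0$. Apply the inequality, (4) and (5) to one $A_j$ with $j$ large. ∎

### Proof of Proposition 5

Monotonicity of $h$ and $F$ gives the lower bound. Write $Z_l=Z(\Gamma_1,\dots,\Gamma_{2l})$, where $Z$ is homogeneous of degree one. The joint density of the $\Gamma_j/t$ gives
$$M(t)=t^{2l}\int_{0<v_1<\dots<v_{2l}}e^{-tv_{2l}}\,h\big(F(1/Z(v))\big)^{1+1/d}\,dv.$$
So $M(t)/t^{2l}$ is decreasing, which is the upper bound.

For sharpness take $h(a)=\epsilon+(a-a_0)_+$ and let $\epsilon\to0$. The integrand is then supported where $F(1/Z(v))>a_0$. We have $F<1$ everywhere and $v_{2l}\le CZ(v)$. So $v_{2l}\to0$ uniformly on this set as $a_0\uparrow1$, and the ratio tends to $(t'/t)^{2l}$. ∎

### Proof of Corollary 6

Write $w_\epsilon,m_\epsilon$ for the limit objects, allowing $\epsilon=0$. We have $w_\epsilon\ge\epsilon^{1+1/d}/C$ everywhere, and $w_\epsilon\le C\epsilon^{1+1/d}$ outside $O_1\cup O_2$. On $O_1\cup O_2$ we have $p>p_+(t)$, because $f$ is continuous and $\Omega$ is connected. So $w_\epsilon\ge w_0>0$ there.

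A smooth set separating $\bar O_1$ from $\bar O_2$ shows that $\min\mathcal N\le C\epsilon^{1+1/d}$. Any minimizer $A_\epsilon\subset\Omega$ therefore satisfies
$$|D1_{A_\epsilon}|(\Omega)\le C\min\{m_\epsilon(A_\epsilon),m_\epsilon(A_\epsilon^c)\}\le C'\min\{|A_\epsilon|,|\Omega\setminus A_\epsilon|\}.$$
By the relative isoperimetric inequality, all three quantities are bounded away from zero. They are also bounded above, so the $A_\epsilon$ are precompact in $L^1$.

Any limit $A_0$ as $\epsilon\to0$ has $\int w_0\,d|D1_{A_0}|=0$. So $1_{A_0}$ is almost everywhere constant on each $O_i$. Both $m_0(A_0)$ and $m_0(A_0^c)$ are positive, and $m_0$ is carried by $O_1\cup O_2$. Hence $A_0$ contains exactly one $O_i$, up to null sets.

For small $\epsilon$, every continuum minimizer thus separates $O_1$ from $O_2$ up to mass $\delta/2$. Theorem 3(b) completes the proof. ∎

### Lemmas

**Lemma 7.** *Let $d\ge2$. Almost surely, every sequence $U_n$ with bounded $E_n(U_n)$ has a subsequence converging to a set of finite perimeter. If $U_n\neq\emptyset$ and $E_n(U_n)\le C|U_n|/n$, then $\liminf|U_n|/n>0$.*

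*Proof.* We use the following part of [8, Theorem 4.1]. Suppose $\varepsilon_n\to0$, the functions $u_n$ are bounded in $L^1(\Omega)$, and
$$\varepsilon_n^{-d-1}\iint_{x,y\in\Omega,\ |x-y|<\varepsilon_n}|u_n(x)-u_n(y)|\,dx\,dy \tag{9}$$
is bounded. Then $(u_n)$ is precompact in $L^1(\Omega)$, and its limit points lie in $BV(\Omega)$.

Take the Voronoi cells above with $5\gamma<1/b$. On each cell let $u_n$ be the fraction of its samples that lie in $U_n$. Cells within distance $\gamma r$ are completely joined, by (U1). If their fractions are $u$ and $u'$, they contribute at least $k^2[u(1-u')+u'(1-u)]/C$ cut edges, also when the two cells coincide. The bracket is at least $|u-u'|$.

Hence (9), with $\varepsilon_n=\gamma r$, is at most $CE_n(U_n)$. Also
$$\int u_n(1-u_n)\le CrE_n(U_n).$$
So a subsequence of $u_n$ converges to an indicator in $BV$, which gives the first claim.

For the second claim we normalize as in [9]. Suppose $\alpha_n=|U_n|/n\to0$ along a subsequence. The functions $u_n/\alpha_n$ are precompact in $L^1$, hence uniformly integrable, and their integrals are bounded away from zero. But their integral over $\{u_n\le1/2\}$ is $O(r)$, while $|\{u_n>1/2\}|=O(\alpha_n)$. This is a contradiction. ∎

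**Lemma 8.** *Let $x_0\in\Omega$, $a\in[0,1)$ and $0<\theta<\mathbb P(R_{x_0}>a)$. There are thresholds $\tau_n$ such that $F_n(\tau_n)>a$ w.h.p. and, for every sufficiently small ball $B$ about $x_0$,*
$$\liminf_n\mathbb P(c/Z_l\ge\tau_n)>\theta,\qquad c=\inf_Bf.$$
*If $l\to\infty$ and there is no flat level, $\tau_n$ can be taken to be a constant below $c$.*

*Proof.* For fixed $l$, write $\{F>a\}=(\tau_0,\infty)$. Then $\mathbb P(f(x_0)/Z_l>\tau_0)>\theta$, and a constant slightly above $\tau_0$ works.

Let $l\to\infty$. If $a<p_-(f(x_0))$, take a level $\tau<f(x_0)$ that is not flat and has $p_+(\tau)>a$. For small $B$ we have $c>\tau$, so the probability tends to one.

Otherwise, since $\mathbb P(R_{x_0}>a)>0$, the level $f(x_0)$ is flat and $f\ge f(x_0)$ near $x_0$. So $c=f(x_0)$ for small $B$. Choose $\theta<\theta'<\mathbb P(R_{x_0}>a)$, take the quantile $\tau_n(1-\theta')$, and use (3). ∎

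The next lemma says that rare defects do not lower the limit cut. Its proof is a Peierls-type counting argument; see [4, 14] for related stability results. The decomposition of a cut by means of short cycles follows Timár [15].

**Lemma 9.** *Let $d\ge2$. Let $K\ge0$ be even and finitely supported on $\mathbb Z^d\setminus\{0\}$, and positive when $|z|=1$. On a translate of $\varepsilon\mathbb Z^d$ inside a fixed ball, join $x$ and $x+\varepsilon z$ by an edge of weight $K(z)$ whenever $K(z)>0$. Call two edges adjacent if they have endpoints within sup-distance $J\varepsilon$, where $J=\max\{|z|_\infty:K(z)>0\}$. Some edges with $|z|>1$ are marked bad. Let $\varepsilon\to0$.*

*(i) Suppose each edge is bad with probability at most $q=o(1)$, and edges at mutual distances above $C\varepsilon$ are independent. Then for each $\delta>0$, w.h.p. every connected set of $j\ge\log(1/\varepsilon)$ edges contains at most $\delta j$ bad edges.*

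*(ii) Suppose that, for every $\delta>0$, the property in (i) holds eventually. Let $Q$ be an open axis-parallel cube in the ball. Let $u_\varepsilon$ be $[0,1]$-valued lattice functions whose piecewise constant extensions tend to $1_A$ in $L^1(Q)$, where $A$ has finite perimeter. Then*
$$\liminf\ \varepsilon^{d-1}\sum_{\substack{\{x,x+\varepsilon z\}\subset Q\\ \text{not bad}}}K(z)\,|u_\varepsilon(x+\varepsilon z)-u_\varepsilon(x)|\ \ge\ \frac12\sum_zK(z)\,|z\cdot D1_A|(Q),$$
*where the sum on the left is over unordered edges.*

*Proof.* (i) Adjacency has bounded degree. So the number of connected sets of $j$ edges is at most $\varepsilon^{-d}C^j$, which is at most $C_1^j$ when $j\ge\log(1/\varepsilon)$. Any $\delta j$ edges include $\delta j/C$ independent ones. The failure probability is therefore at most $\sum_{j\ge1}(2C_1q^{\delta/C})^j$, which tends to zero.

(ii) Call the rescaled sum the energy. We may assume it is bounded. Fix $\beta\in(0,1/2)$. By the coarea formula, some superlevel set $W$ of $u_\varepsilon$, at a level in $(\beta,1-\beta)$, has energy at most $(1-2\beta)^{-1}$ times that of $u_\varepsilon$. These sets converge to $A$. As $\beta$ is arbitrary, it suffices to treat $1_W$.

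Let $\mathcal E$ be the set of all edges in $Q$ cut by $W$, bad or not. The ends of each long edge are joined by a monotone path of unit edges in $Q$. If the long edge is cut, so is an edge of that path. Unit edges are never bad, so $|\mathcal E|\le C\varepsilon^{1-d}$.

Split $\mathcal E$ into connected components $\mathcal E_i$. The cycle space of the graph in $Q$, over $\mathbb Z_2$, is generated by unit squares and by long edges closed up with monotone paths. Each generator meets $\mathcal E$ in an even number of edges. These edges are pairwise adjacent, so they lie in one component. Thus each $\mathcal E_i$ meets every cycle evenly, and so it is the edge boundary in $Q$ of a vertex set $W_i$.

Take $W_i$ to be the smaller side. The relative isoperimetric inequality in a box gives $|W_i|\le C|\mathcal E_i|^{d/(d-1)}$. Summing over the components with $|\mathcal E_i|<\log(1/\varepsilon)$,
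$$\sum|W_i|\le C\varepsilon^{1-d}\big(\log(1/\varepsilon)\big)^{1/(d-1)}=o(\varepsilon^{-d}).$$

Let $W'$ be the symmetric difference of $W$ with all these $W_i$. It still converges to $A$. Its edge boundary consists exactly of the remaining components, so it contains at most $\delta|\mathcal E|$ bad edges. Hence the energy of $W'$ *with the bad edges included* exceeds the energy of $W$ by at most $C\delta$.

For each $z$, the quotients $(1_{W'}(\cdot+\varepsilon z)-1_{W'})/\varepsilon$ converge to $z\cdot D1_A$ as distributions in $Q$. Lower semicontinuity of total variation gives the stated bound up to $C\delta$, with the factor $\frac12$ accounting for $\pm z$. Let $\delta\to0$. ∎

**Lemma 10.** *For every $A$ of finite perimeter in $\Omega$ there are smooth sets $A_j$ with $1_{A_j}\to1_A$ in $L^1(\Omega)$, $\mathcal P(A_j)\to\mathcal P(A)$ and $\mathcal H^{d-1}(\partial A_j\cap(N\cup\partial\Omega))\to0$.*

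*Proof.* Consider a component of $N$, at level $c$. On a thin collar on its non-flat side, $f-c$ has constant sign. By the definition of $R_x$, if the sign is positive then $w$ is continuous up to this component from the flat side. If it is negative, $w$ is continuous up to it from the non-flat side.

Let $\Phi_s$ be the flow of a smooth vector field, compactly supported in $\Omega$, that crosses each component transversally toward its side of continuity. Then $w(\Phi_s(x))\to w(x)$ for every $x$ as $s\downarrow0$. By the area formula and dominated convergence, $\mathcal P(\Phi_s(A))\to\mathcal P(A)$.

The sets $\Phi_{-s}(N)$ are disjoint for small $s$, so all but countably many of them are $|D1_A|$-null. By a diagonal argument we may therefore assume $|D1_A|(N)=0$.

Since $\Omega$ is Lipschitz, there are smooth sets $A_j$ converging to $A$ in $L^1(\Omega)$ with $\mathcal H^{d-1}(\partial A_j\cap\bar\Omega)\to|D1_A|(\Omega)$ [2, Chapter 3]. They are obtained by extending $1_A$ to a $BV$ function with no variation on $\partial\Omega$, mollifying, and choosing regular level sets by the coarea formula.

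Convergence of the total masses and lower semicontinuity on open sets show that these surface measures converge weakly on $\bar\Omega$ to $|D1_A|$ restricted to $\Omega$. The closed set $N\cup\partial\Omega$ is null for the limit, and $w$ is bounded and continuous off it. The portmanteau theorem gives both remaining claims. ∎
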